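# Neural ODE Concurrent Learning without Leakage: A Sharp Horizon for Lyapunov Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Patil (2026a) gave a Lyapunov certificate for NODE-CL, an online Gauss–Newton method that trains a Neural ODE on stored trajectory segments. That certificate dominates the nonlinearity of the rollout by leakage, so its error bound stays positive even for an exact model that is linear in its parameters. We show that this nonlinearity needs no leakage when the segment length $T$ and the Lipschitz constant $L$ of the vector field satisfy

$$LT<\tau_*\triangleq\tfrac12\ln 3+\tfrac1{\sqrt2}\arctan\sqrt2\approx1.2248.$$

The constant is sharp: above it, an exact one-parameter model with noise-free, exciting data can have a spurious local minimum. Below it, NODE-CL with an explicit learning gain satisfies an oracle inequality for its prediction error, from every initialization, with noisy data and without excitation. Only the parameter curvature of the network contributes a further persistent term. This term is unavoidable in general and is $O(m^{-1/2})$ for suitably scaled one-hidden-layer networks of width $m$. Nudging the rollouts toward the data with gain $\sqrt2L$ extends the guarantees to every horizon, and no smaller multiple of $L$ does.

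## 1 Introduction

Learning from rollouts and certifying an adaptive law make competing demands. A Neural ODE (Chen et al., 2018) is trained by comparing simulated and measured trajectories. This avoids derivative estimates, but the loss is nonconvex even when the vector field is linear in its parameters. A Lyapunov proof, on the other hand, needs the negative gradient to point toward the target.

Patil (2026a, Theorem 1) reconciles the two by writing the negative gradient as a positive semi-definite operator applied to the parameter error $\tilde\theta$, plus a perturbation of size $b_1|\tilde\theta|^2+b_2|\tilde\theta|+b_3$. Theorem 2 there certifies NODE-CL once the leakage gain exceeds a threshold determined by this perturbation. Leakage biases the estimate. Without excitation, the certified radius exceeds the diameter of the admissible parameter set. With excitation, it remains positive even if the model is exact.

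This paper removes the part of the perturbation that comes from the rollout and determines the horizons for which this is possible. The key is a different trajectory regressor. The earlier one is forced along the measured state and propagated by the estimated vector field. Ours is forced along the rollout and propagated by the target vector field. It therefore has the same forcing as the sensitivity that the algorithm computes. The forcing cancels in their difference, and a sharp integral inequality bounds the angle between them, however large the parameter error is.

**Contributions.** First, we prove a global gradient decomposition with an optimal constant and no dependence on second derivatives involving the state (Theorem 1). Second, we certify NODE-CL for every leakage gain, including zero, through an oracle inequality whose leading factor tends to one on short segments and an unbiased parameter bound (Theorem 2). Third, we show that the horizon threshold, the nudging threshold and the order of the curvature term cannot be improved (Theorem 3 and Proposition 2).

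**Related work.** The deterioration of rollout losses with the horizon is studied by Ribeiro et al. (2020) and Farenga & Manzoni (2026). Concurrent learning (Chowdhary & Johnson, 2011) and its integral form (Parikh et al., 2019) avoid it by evaluating the model at measured states. Their extensions to deep networks treat the Taylor remainder as a disturbance (Hart et al., 2025; Patil, 2026b). Excitation-free guarantees for one-step nonlinear predictors appear in Liu et al. (2026), and relative loss bounds from a quadratic potential in Cesa-Bianchi et al. (1996). For linear systems, Hardt et al. (2018) prove weak quasi-convexity of the simulation risk under a frequency-domain condition.

Our angle bound is a version of the tangential cone condition from inverse problems (Hanke et al., 1995; Kindermann, 2017). Kaltenbacher et al. (2019) and Nguyen (2024) verify that condition locally in the parameter for evolution equations, and we borrow their step of subtracting the linearized equation from the equation for a difference of solutions. What is new here is the global inequality, its exact constant, and its use with a time-varying Gauss–Newton gain. Nudging is a known way to smooth trajectory losses (Abarbanel et al., 2008; Ko et al., 2023; Ahmad et al., 2026); we determine how much is needed in the worst case. Section 2 sets up the problem, Section 3 gives the guarantees, and Section 4 gives the matching examples.

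## 2 Problem Formulation

We use the plant and model of Patil (2026a):

$$\ddot x=f(X)+g(X)u,\qquad F(\chi,\theta,\tau)\triangleq\begin{bmatrix}\chi_v\\ \Phi(\chi,\theta)+g(\chi)u(\tau)\end{bmatrix}.\tag{1}$$

Here $X=(x,\dot x)\in\mathbb R^{2n}$, $\chi=(\chi_x,\chi_v)$, and the network $\Phi$ models the unknown drift $f$. Write $B=[0\ \ I_n]^\top$ and $\Phi'=\partial\Phi/\partial\theta$, and let $|\cdot|$ be the Euclidean or operator norm. The closed centered balls $\Theta,\Theta_\epsilon\subset\mathbb R^p$ and $\Omega\subset\mathbb R^{2n}$ have radii $\bar\theta$, $\bar\theta+\epsilon_\theta$ and $\bar X+\varpi$. Set $\bar r\triangleq2\bar\theta+\epsilon_\theta$.

**Assumption 1.** The maps $\Phi$ and $g$ are $C^2$, and the input is bounded and measurable. On $\Omega\times\Theta_\epsilon$, we have $|\partial F/\partial\chi|\le L$, $|\Phi'|\le\bar\upsilon$ and $|\partial^2\Phi/\partial\theta^2|\le c_{\theta\theta}$.

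At time $t\ge0$, the stack holds $N\ge1$ bounded measurable records $(Y_j,u_j)$ of state and input, each indexed by $\tau\in[0,T]$. Its membership is piecewise constant in $t$ and otherwise arbitrary. The rollout $\chi_j(\cdot\,;\theta)$ solves

$$\chi_j'=F(\chi_j,\theta,\tau)+k(Y_j-\chi_j),\qquad\chi_j(0)=Y_j(0),\tag{2}$$

with input $u_j$ and nudging gain $k\ge0$. The original NODE-CL is the case $k=0$.

**Assumption 2.** For every $\theta\in\Theta_\epsilon$, the rollouts stay in $\Omega$ on $[0,T]$.

For functions on the stack, let $\langle a,b\rangle\triangleq N^{-1}\sum_j\int_0^Ta_j^\top b_j\,d\tau$, with norm $\|\cdot\|$. View $S=\partial\chi/\partial\theta$ as a linear map on $\mathbb R^p$, with adjoint $S^\top$. The prediction error, the negative gradient of $\frac12E^2$, and the Gauss–Newton matrix are

$$E(\theta)\triangleq\|Y-\chi(\theta)\|,\qquad\Xi\triangleq S^\top(Y-\chi),\qquad G\triangleq S^\top S.$$

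They depend on $t$ through the stack. Define

$$\kappa_T\triangleq\int_0^Te^{(L-k)\tau}d\tau,\qquad c_T\triangleq\tfrac12\sqrt T\,\kappa_Tc_{\theta\theta}.$$

The comparator $\theta^*$ can be any point of $\Theta$, and noise and approximation error enter only through $E(\theta^*)$. For example, suppose that $|X|\le\bar X$, $|Y-X|\le\bar\xi$ and $|f(X)-\Phi(X,\theta^*)|\le\bar\varepsilon$ along the trajectory. Appendix A shows that Assumption 2 follows from

$$\bar\xi+\kappa_T(\bar\upsilon\bar r+\bar\varepsilon+L\bar\xi)<\varpi,\tag{3}$$

and that, whenever Assumption 2 holds,

$$E(\theta^*)\le\sqrt T\,\big(2\bar\xi+\kappa_T(\bar\varepsilon+L\bar\xi)\big).\tag{4}$$

For $k=\bar\xi=0$, condition (3) is the containment condition of Patil (2026a).

NODE-CL evolves by

$$\dot{\hat\theta}=\operatorname{proj}_\Gamma(\hat\theta,\alpha\Xi-k_\sigma\hat\theta),\qquad\dot\Gamma=\beta_0\Gamma(I-\Gamma/\bar\lambda)-\varsigma\,\Gamma G\Gamma,\tag{5}$$

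with $\Xi$ and $G$ evaluated at $\hat\theta$. The gains satisfy $\alpha,\beta_0>0$, $k_\sigma\ge0$ and $0<2\underline\lambda<\bar\lambda$. Initially $\hat\theta\in\Theta_\epsilon$ and $\underline\lambda I\preceq\Gamma\preceq\bar\lambda I$. The Lipschitz gate $\varsigma(\Gamma)\in[0,1]$ vanishes when $\lambda_{\min}(\Gamma)\le\underline\lambda$. The projection is

$$\operatorname{proj}_\Gamma(\theta,y)=\Gamma(y-\lambda\theta),\qquad\lambda=\frac{p_c(\theta)_+(\theta^\top\Gamma y)_+}{\theta^\top\Gamma\theta},\qquad p_c(\theta)=\frac{|\theta|^2-\bar\theta^2}{2\epsilon_\theta\bar\theta+\epsilon_\theta^2},\tag{6}$$

with $\lambda=0$ on $\Theta$. The bounds on $\hat\theta$ and $\Gamma$ persist for all time. With $\tilde\theta=\theta^*-\hat\theta$, the function $V\triangleq\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$ satisfies, almost everywhere,

$$\dot V\le-\alpha\tilde\theta^\top\Xi+\tfrac12\tilde\theta^\top G\tilde\theta+k_\sigma\tilde\theta^\top\hat\theta.\tag{7}$$

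These facts are due to Patil (2026a), and Appendix A recalls their proof. Our objective is to make the gradient term in (7) supply the dissipation. Section 3 does so.

## 3 Method: From an Integral Inequality to a Leakage-Free Certificate

The argument has three stages. We first solve a scalar extremal problem, then use it to decompose the gradient, and finally insert the decomposition into (7).

### 3.1 Stage I: the cone constant

Let $\rho\triangleq k/L$. Put $\psi(h)=2h-1$ for $h\le1$ and $\psi(h)=h^2$ for $h\ge1$. For $0<s<1/\max\{1,\rho\}$, define

$$J_s(h)\triangleq s^{-2}-2\rho h+\psi(h),\qquad\ell_\rho(s)\triangleq\int_0^\infty\frac{dh}{J_s(h)}.\tag{8}$$

The function $\ell_\rho$ increases continuously from $0$ to $\infty$ (Appendix B). From now on, the *cone constant* $s$ is the solution of $\ell_\rho(s)=LT$. It satisfies $s\le2LT/\pi$. Without nudging,

$$\ell_0(s)=\operatorname{artanh}(s^2)+s\arctan(1/s),\qquad\ell_0(1/\sqrt2)=\tau_*.\tag{9}$$

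**Lemma 1.** *Let $\Delta$ be absolutely continuous on $[0,T]$ with $\Delta(0)=0$, and let $\phi\in L^2(0,T)$. If $|\Delta|\le\phi$ and $|\Delta'+k\Delta|\le L\phi$ almost everywhere, then $\int_0^T|\Delta|^2\le s^2\int_0^T\phi^2$.*

Appendix B contains the proof. The decisive condition below is $s<1/\sqrt2$. It reads $LT<\tau_*$ for $k=0$ and $LT<1+\pi/2$ for $k=L$. It holds for every $T$ if and only if $k\ge\sqrt2L$. Under this condition, set

$$\mu\triangleq\begin{cases}\dfrac{1-s}{1+s},&s\le\frac12,\\[2mm]\dfrac{1-2s^2}{2(1-s^2)},&\frac12\le s<\frac1{\sqrt2}.\end{cases}\tag{10}$$

Section 3.2 applies the lemma to rollouts.

### 3.2 Stage II: the gradient decomposition

**Theorem 1.** *Let Assumptions 1 and 2 hold. Take any $\theta,\theta^*\in\Theta_\epsilon$, put $\tilde\theta=\theta^*-\theta$, and evaluate $S,\Xi,G$ at $\theta$. There are a linear map $W$ and a remainder $R$ such that*

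$$\chi(\theta^*)-\chi(\theta)=W\tilde\theta+R,\qquad\|R\|\le c_T|\tilde\theta|^2,\tag{11}$$

$$\|Sv-Wv\|\le s\,(\|Sv\|+\|Wv\|)\qquad\text{for all }v\in\mathbb R^p.\tag{12}$$

*The remainder vanishes if $\Phi(X,\cdot)$ is affine between $\theta$ and $\theta^*$ for every $X$. With $M\triangleq S^\top W$ and $d\triangleq Y-\chi(\theta^*)+R$,*

$$\Xi=M\tilde\theta+S^\top d,\qquad\|d\|\le E(\theta^*)+c_T|\tilde\theta|^2.\tag{13}$$

*If $s<1/\sqrt2$, then*

$$v^\top Mv\ge\mu\max\{v^\top Gv,\ \|Wv\|^2\}\qquad\text{for all }v\in\mathbb R^p.\tag{14}$$

Appendix C contains the proof. For $k=\bar\xi=0$, equations (4) and (13) give

$$|S^\top d|\le T\bar\upsilon\kappa_T^2\big(\tfrac12c_{\theta\theta}|\tilde\theta|^2+\bar\varepsilon\big).$$

This is the perturbation bound of Patil (2026a, Theorem 1) with every term involving $\partial^2\Phi/\partial X\partial\theta$ or $\partial^2F/\partial\chi^2$ deleted. In particular, $b_2$ disappears, and the whole perturbation vanishes for an exact, linearly parameterized model.

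The matrix $M$ need not be symmetric, but (7) involves only its quadratic form. By (14), that form dominates $\mu G$, so the mismatch between the regressor and the Gauss–Newton matrix also needs no leakage. Section 3.3 draws the consequences.

### 3.3 Stage III: the NODE-CL guarantee

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $s<1/\sqrt2$ and $\gamma\triangleq\alpha\mu-\frac12>0$. Then the following hold for every $k_\sigma\ge0$ and every $\theta^*\in\Theta$.*

*(i) Prediction error. For every initialization, every sequence of stacks and every $t>0$,*

$$\frac1t\int_0^tE(\hat\theta)^2\le\frac{C^2}t\int_0^t\big(E(\theta^*)+c_T|\tilde\theta|^2\big)^2+\frac C\alpha\Big(\frac{2V(0)}t+\frac{k_\sigma|\theta^*|^2}2\Big),\tag{15}$$

*with $C=1+\alpha/\gamma$. If $\alpha>1$ and $\nu^2\triangleq1-\alpha s^2/(\alpha-1)>s^2$, with $\nu>0$, then (15) also holds with $C=(1+s)/(\nu-s)$.*

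*(ii) Parameter error. Suppose that $E(\theta^*)\le\bar E$ and $G(\theta^*)\succeq\varphi I$ at all times, where $\varphi\ge0$. For $r>0$, put*

$$k_r\triangleq\frac{k_\sigma}2+\frac{\gamma\mu^2\varphi}4-\frac{3\alpha^2c_T^2r^2}\gamma,\qquad c_*\triangleq\frac{\alpha^2\bar E^2}\gamma+\frac{k_\sigma|\theta^*|^2}2.$$

*Assume that $k_r>0$, and that either $r=\bar r$ or $\max\{|\tilde\theta(0)|^2,c_*/k_r\}<r^2\underline\lambda/\bar\lambda$. Then*

$$|\tilde\theta(t)|^2\le\frac{\bar\lambda}{\underline\lambda}\Big(|\tilde\theta(0)|^2e^{-2k_r\underline\lambda t}+\frac{c_*}{k_r}\Big).\tag{16}$$

Appendix D contains the proof. Every horizon below the threshold admits a learning gain, and the requirement tends to the classical $\alpha>\frac12$ as $T\to0$. For $k=0$ and the value $\alpha=2$ used in the NODE-CL experiments, the hypotheses on $s$ and $\gamma$ reduce to

$$LT<\tfrac12\ln2+\tfrac{\pi}{3\sqrt3}\approx0.951.$$

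If $LT\le0.1$, one may take $C=1.15$ at this gain.

Set $k_\sigma=0$. For a linearly parameterized model, (15) says that the long-run root-mean-square error is within the factor $C$ of that of any fixed parameter in $\Theta$, whatever generated the data. If the model is exact, then $\int_0^\infty E(\hat\theta)^2\le2CV(0)/\alpha$. For any network with $\bar E=0$ and $\varphi>0$, (16) gives exponential convergence to $\theta^*$ itself from an explicit neighborhood, and from everywhere if $k_{\bar r}>0$. Excitation is required only at $\theta^*$, rather than along the path of the estimate.

The theorem also covers the constant-gain sliding-window law of Patil (2026a), with any $\alpha>0$, $\gamma=\alpha\mu$ and $\nu^2=1-s^2$. Indeed, the estimates on $\dot V$ are pointwise in time, and the term $\frac12\tilde\theta^\top G\tilde\theta$ is then absent from (7).

Once the stack stops changing, NODE-CL needs no condition on $\alpha$ either.

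**Proposition 1.** *Let Assumptions 1 and 2 hold with a fixed stack, $s<1/\sqrt2$, $k_\sigma=0$ and any $\alpha>0$.*

*(i) The error $E(\hat\theta(t))$ is nonincreasing. Every limit point $\theta_\infty$ satisfies*

$$E(\theta_\infty)\le\frac{1+s}{\sqrt{1-s^2}-s}\,E(\theta^*)$$

*for each $\theta^*\in\Theta_\epsilon$ such that $\Phi$ is affine in the parameter between $\theta_\infty$ and $\theta^*$. For a network of any depth, this includes every admissible change of its linear output layer.*

*(ii) Suppose that $c_{\theta\theta}=0$, $E(\theta^*)=0$ and $|\theta^*|<\bar\theta$. Let $G(\theta^*)$ have any nonzero rank and smallest positive eigenvalue $\varphi_+$, and put $\Lambda=1+\bar r/(\bar\theta-|\theta^*|)$. From every initialization,*

$$E(\hat\theta(t))\le E(\hat\theta(0))\exp\big(-\alpha\underline\lambda\mu^4\varphi_+t/\Lambda^2\big).$$

Width makes the curvature term small, as is familiar from lazy training (Chizat et al., 2019; Liu et al., 2020). Consider

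$$\Phi(X,\theta)=\frac1{\sqrt m}\sum_{i=1}^ma_i\tanh\big((\omega_i+b_i)^\top(X,1)\big),\qquad\theta=(a_i,b_i)_{i\le m},\tag{17}$$

where the $\omega_i$ are independent copies of a random vector $\omega$ with $|\omega|\le\bar\omega$. Both layers are trained.

**Corollary 1.** *Let $k=k_\sigma=0$, and let the data be noise-free with $|X|\le\bar X$ and bounded input. Let $g\in C^2$ be bounded, with $|\partial(gu)/\partial X|\le L_g$. Suppose that, for some measurable $A$ with $|A|\le\bar\theta$,*

$$\big|f(X)-\mathbb E[A(\omega)\tanh(\omega^\top(X,1))]\big|\le\varepsilon_0\qquad\text{for }|X|\le\bar X.$$

*Fix $L>1+L_g+(\bar\theta+\epsilon_\theta)\bar\omega$, $T<\tau_*/L$ and $\alpha>1/(2\mu)$. For all large $m$, with probability at least $1-\delta$, every initialization, stack sequence and $t>0$ satisfy*

$$\Big(\frac1t\int_0^tE(\hat\theta)^2\Big)^{1/2}\le C\sqrt T\kappa_T\varepsilon_0+K\Big(\sqrt{\frac{\ln(2n/\delta)}m}+\frac1{\sqrt t}\Big),$$

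*where $K$ does not depend on $m$, $t$ or $\delta$.*

Appendix E proves both results. By comparison, the earlier leakage threshold is at least $2\alpha\bar rT^4\bar\upsilon^2\sup|\partial^2\Phi/\partial X\partial\theta|$, which does not vanish with the width for nondegenerate $\omega$.

For $k>0$, the error $E$ refers to nudged rollouts. If the free rollouts stay in $\Omega$, their error is at most $(1+\rho(e^{LT}-1))E$. This follows from Grönwall's and Young's inequalities, since the two equations differ by the forcing $k(Y-\chi)$. Section 4 turns to optimality.

## 4 Worst-Case Examples

### 4.1 Horizon and nudging gain

Call an instance *ideal* if it has the following properties:

- $n=3$ and $p=1$, and $\Phi$ is smooth and affine in $\theta$.
- $f=\Phi(\cdot,\theta^*)$, with $\theta^*$ in the interior of $\Theta$.
- The stack is one noise-free segment of a bounded trajectory.
- Assumption 1 and condition (3) hold, and $\inf_{\Theta_\epsilon}G>0$.

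**Theorem 3.** *Fix $\ell>0$ and $\rho\ge0$, and let $s=\ell_\rho^{-1}(\ell)$. Among ideal instances with $LT=\ell$ and $k=\rho L$, the following hold.*

*(i) For each $0<s'<s$, there is an instance in which (11) and (12) cannot both hold with $s'$ in place of $s$.*

*(ii) If $s>1/\sqrt2$, there is an instance in which $\tilde\theta\,\Xi<0$ at some point and $E$ has a non-global local minimizer in the interior of $\Theta$. For an interval of initial values, no choice of the gains in (5) makes $E(\hat\theta(t))$ tend to zero.*

Appendix F contains the construction. Below the threshold, Proposition 1 gives global exponential convergence on every ideal instance. Hence $\tau_*$ is the exact critical value of $LT$ for NODE-CL, and $\sqrt2L$ is the exact nudging gain needed to cover all horizons.

### 4.2 Parameter curvature

**Proposition 2.** *For every $T\le1$ and $c_{\theta\theta}>0$, there is an instance with $L=1$, $k=k_\sigma=0$ and $E(\theta^*)=0$ in which, from an interval of initial values,*

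$$E(\hat\theta(t))\ge\tfrac1{18}c_T|\tilde\theta(t)|^2\quad\text{and}\quad|\tilde\theta(t)|\ge\bar r/2\qquad\text{for all }t.$$

This is also proved in Appendix F. It shows that the curvature term in (15) has the right order. Section 5 summarizes.

## 5 Conclusion

Below an explicit critical horizon, the nonlinearity of a rollout changes the constants in the NODE-CL certificate but creates no bias. Above it, the same nonlinearity can trap the estimate.

The results have limits. They concern the continuous-time law and the error on the stored segments. For a narrow network far from the comparator, the curvature term can make (15) uninformative. We do not show that $\alpha\mu>\frac12$ is necessary, and we do not treat the boundary case $s=1/\sqrt2$. For $k=0$ and $LT\ge\tau_*$, the high-leakage bound of Patil (2026a) still applies and Theorem 2 does not.

**Reproducibility statement.** All results are proved in Appendices A–F. No simulations were run.

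**AI use statement.** The results and text were produced by an AI system. The proofs have not been formally verified.

## A Containment, Gain and Projection

**Proof of the claims at (3) and (4).** While a rollout stays in the convex set $\Omega$, the function $y=|\chi-X|-\bar\xi$ satisfies $y(0)\le0$ and

$$y'\le(L-k)y+L\bar\xi+\bar\upsilon|\theta^*-\theta|+\bar\varepsilon.$$

Hence $|\chi-X|\le\bar\xi+\kappa_T(L\bar\xi+\bar\upsilon|\theta^*-\theta|+\bar\varepsilon)$. Under (3), the rollout cannot reach the boundary of $\Omega$. Taking $\theta=\theta^*$ and adding $|Y-X|\le\bar\xi$ gives (4). ∎

**Proof of (7).** The matrix $P=\Gamma^{-1}$ solves $\dot P=-\beta_0(P-I/\bar\lambda)+\varsigma G$. Variation of constants gives $P\succeq I/\bar\lambda$, and hence $\dot P\preceq\varsigma G\preceq G$. Whenever $\lambda_{\max}(P)\ge1/\underline\lambda$, the gate vanishes and $\dot P\preceq0$. Thus $P\preceq I/\underline\lambda$ persists.

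By (6), $\theta^\top\operatorname{proj}_\Gamma(\theta,y)\le0$ when $p_c(\theta)\ge1$, so $\Theta_\epsilon$ is invariant. If $\lambda>0$, then $|\hat\theta|>|\theta^*|$ and $\tilde\theta^\top\hat\theta\le0$. Therefore $\tilde\theta^\top P\operatorname{proj}_\Gamma(\hat\theta,y)\ge\tilde\theta^\top y$ in all cases. Differentiating $V$ gives (7). ∎

## B Proof of the Integral Inequality

We have $\min_{h\ge0}J_s(h)=s^{-2}-\max\{1,\rho\}^2>0$, and $J_s$ grows quadratically. So $\ell_\rho$ is finite, continuous and strictly increasing, and it tends to $0$ as $s\to0$. At the upper endpoint for $s$, the function $J_s$ is locally Lipschitz and has a zero, so $\ell_\rho\to\infty$ by monotone convergence. Since $J_s(h)\le s^{-2}+h^2$, we get $\ell_\rho(s)\ge\pi s/2$. Splitting the integral at $h=1$ gives (9).

**Proof of Lemma 1.** We use a Riccati multiplier, a classical device for Wirtinger inequalities (Beesack, 1958). For $0\le a\le\phi$ and $h\ge0$,

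$$2ha\phi-\psi(h)a^2\le\phi^2.\tag{18}$$

Indeed, the right side minus the left side equals $(\phi-ha)^2$ for $h\ge1$, and $(\phi-a)(\phi+(1-2h)a)$ for $h\le1$.

Take $s_1>s$ in the domain of $\ell_\rho$. Since $\ell_\rho(s_1)>LT$, the solution of $h'=-LJ_{s_1}(h)$ with $h(T)=0$ is finite and nonnegative on $[0,T]$. Almost everywhere,

$$\begin{aligned}(h|\Delta|^2)'&\le L\big[-J_{s_1}(h)|\Delta|^2-2\rho h|\Delta|^2+2h|\Delta|\phi\big]\\&=L\big[-s_1^{-2}|\Delta|^2-\psi(h)|\Delta|^2+2h|\Delta|\phi\big]\le L\big[\phi^2-s_1^{-2}|\Delta|^2\big].\end{aligned}$$

The function $h|\Delta|^2$ vanishes at both endpoints. Integrate and let $s_1\downarrow s$. ∎

## C Proof of the Gradient Decomposition

Fix a segment, and write $\chi$ and $\chi^*$ for its rollouts at $\theta$ and $\theta^*$. Define

$$A=\partial_\chi F(\chi,\theta,\tau),\qquad A^*=\int_0^1\partial_\chi F\big(\chi+\sigma(\chi^*-\chi),\theta^*,\tau\big)\,d\sigma.$$

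Both have norm at most $L$, because $\Omega$ is convex. Subtracting the two copies of (2) gives

$$(\chi^*-\chi)'=(A^*-kI)(\chi^*-\chi)+B\Phi'(\chi,\theta)\tilde\theta+BR_0,$$

where $R_0=\Phi(\chi,\theta^*)-\Phi(\chi,\theta)-\Phi'(\chi,\theta)\tilde\theta$. Taylor's theorem gives $|R_0|\le\frac12c_{\theta\theta}|\tilde\theta|^2$, and $R_0=0$ in the affine case.

Define $W$ and $R$, with zero initial values, by

$$W'=(A^*-kI)W+B\Phi'(\chi,\theta),\qquad R'=(A^*-kI)R+BR_0.$$

By linearity, $\chi^*-\chi=W\tilde\theta+R$. Grönwall's inequality gives $|R|\le\frac12\kappa_Tc_{\theta\theta}|\tilde\theta|^2$, which proves (11). Then $Y-\chi=W\tilde\theta+d$, and applying $S^\top$ proves (13).

The sensitivity solves $S'=(A-kI)S+B\Phi'(\chi,\theta)$ with $S(0)=0$. Its forcing is the same as that of $W$, so $\Delta=Sv-Wv$ satisfies

$$\Delta'+k\Delta=ASv-A^*Wv,\qquad\Delta(0)=0.$$

Lemma 1 applies with $\phi=|Sv|+|Wv|$. Averaging over the segments and using Minkowski's inequality proves (12).

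For (14), note that $v^\top Mv=\langle Sv,Wv\rangle$. The claim is trivial if both vectors vanish. Otherwise, scale so that the larger norm is $1$ and the smaller is $a$. By (12), $a\ge a_0\triangleq(1-s)/(1+s)$ and

$$2\langle Sv,Wv\rangle\ge1+a^2-s^2(1+a)^2.$$

This convex quadratic has minimum $(1-2s^2)/(1-s^2)$, attained at $s^2/(1-s^2)$. If $s\le\frac12$, that point is at most $a_0$, and the minimum over $a\ge a_0$ is $2a_0$. In both cases the lower bound is $2\mu$. ∎

## D Proof of the NODE-CL Guarantee

Apply Theorem 1 at $\theta=\hat\theta(t)$. Put $z=S\tilde\theta$, $w=W\tilde\theta$, $D=\|d\|$ and $E=E(\hat\theta)=\|w+d\|$. By (14), the number $Z=(\langle z,w\rangle/\mu)^{1/2}$ bounds both $\|z\|$ and $\|w\|$. So (7) gives

$$\dot V-k_\sigma\tilde\theta^\top\hat\theta\le-\gamma Z^2+\alpha ZD\le-\frac\gamma2Z^2+\frac{\alpha^2}{2\gamma}D^2.\tag{19}$$

**Part (i), first constant.** With $C=1+\alpha/\gamma$, we have $E^2\le(Z+D)^2\le C(\gamma Z^2/\alpha+D^2)$. Also $\tilde\theta^\top\hat\theta=\tilde\theta^\top\theta^*-|\tilde\theta|^2\le|\theta^*|^2/4$. Substituting into (19),

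$$\dot V\le-\frac\alpha2\Big(\frac{E^2}C-CD^2\Big)+\frac{k_\sigma|\theta^*|^2}4.\tag{20}$$

Integrating, and using $V(t)\ge0$ and (13), proves (15).

**Part (i), second constant.** Let $\iota\in[0,1)$ satisfy $\nu^2\triangleq1-s^2/(1-\iota)>s^2$, and put $C=(1+s)/(\nu-s)$. By (12) and $\|w\|\le E+D$,

$$\|z-(w+d)\|\le s\|z\|+sE+(1+s)D.$$

Since $s^2/(1-\iota)+s\nu+\nu(\nu-s)=1$, the Cauchy–Schwarz inequality gives

$$\|z-(w+d)\|^2\le(1-\iota)\|z\|^2+\frac s\nu E^2+\frac{(1+s)^2}{\nu(\nu-s)}D^2.$$

Expanding the left side and using $\langle z,w+d\rangle=\tilde\theta^\top\Xi$, we obtain

$$2\tilde\theta^\top\Xi-\iota\|z\|^2\ge\frac{1+s}\nu\Big(\frac{E^2}C-CD^2\Big).\tag{21}$$

Take $\iota=1/\alpha$, insert (21) into (7), and integrate. The result is

$$\frac{\alpha(1+s)}{2\nu}\int_0^t\Big(\frac{E^2}C-CD^2\Big)\le V(0)+\frac{k_\sigma|\theta^*|^2t}4.$$

The right side is nonnegative and $(1+s)/\nu\ge1$, so (15) follows.

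**Part (ii).** Exchange the two parameters in Theorem 1. This gives $\chi(\hat\theta)-\chi(\theta^*)=-W_1\tilde\theta+R_1$ with $\|R_1\|\le c_T|\tilde\theta|^2$. By (14) and Cauchy–Schwarz,

$$\|W_1\tilde\theta\|\ge\mu\|S(\theta^*)\tilde\theta\|\ge\mu\sqrt\varphi\,|\tilde\theta|.$$

Since $W_1\tilde\theta=w+R+R_1$, we get $\mu\sqrt\varphi|\tilde\theta|\le Z+2c_T|\tilde\theta|^2$. Therefore

$$Z^2\ge\tfrac12\mu^2\varphi|\tilde\theta|^2-4c_T^2|\tilde\theta|^4.$$

Insert this into (19), together with $D^2\le2\bar E^2+2c_T^2|\tilde\theta|^4$, $\gamma\le\alpha$ and $\tilde\theta^\top\hat\theta\le\frac12(|\theta^*|^2-|\tilde\theta|^2)$. While $|\tilde\theta|\le r$,

$$\dot V\le-k_r|\tilde\theta|^2+c_*\le-2k_r\underline\lambda V+c_*.$$

If $r=\bar r$, the projection keeps $|\tilde\theta|\le r$ forever. In the other case, up to the first exit time,

$$|\tilde\theta|^2\le2\bar\lambda V\le(\bar\lambda/\underline\lambda)\max\{|\tilde\theta(0)|^2,c_*/k_r\}<r^2,$$

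so no exit occurs. Integrating the differential inequality proves (16). ∎

## E Fixed Stacks and Wide Networks

**Proof of Proposition 1(i).** Write $\dot{\hat\theta}=\alpha\Gamma\zeta$ with $\zeta=\Xi-\lambda\hat\theta$, where $\lambda$ is given by (6) at $y=\Xi$. If $\lambda>0$, then $\hat\theta^\top\Gamma\zeta=(1-p_c)\hat\theta^\top\Gamma\Xi\ge0$. Hence

$$\frac d{dt}\frac{E^2}2=-\alpha(\zeta+\lambda\hat\theta)^\top\Gamma\zeta\le-\alpha\underline\lambda|\zeta|^2.\tag{22}$$

The vector $\zeta$ is a continuous function of $(\hat\theta,\Gamma)$, which moves with bounded speed in a compact set. Thus $|\zeta|^2$ is integrable and uniformly continuous in time, so $\zeta\to0$.

Along a sequence with $\hat\theta\to\theta_\infty$, pass to a subsequence on which $\Gamma$ converges. In the limit, either $\Xi=0$, or $\Xi=\lambda\theta_\infty$ with $\lambda>0$ and $p_c(\theta_\infty)=1$. In both cases $\Xi^\top(\theta^*-\theta_\infty)\le0$ for all $\theta^*\in\Theta_\epsilon$. Inequality (21) used only Theorem 1, so it applies with $\iota=0$ and gives $E(\theta_\infty)\le CD$. In the affine case, $D=E(\theta^*)$. ∎

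**Proof of Proposition 1(ii).** Theorem 1, with sensitivities evaluated at $\theta^*$, gives on $\Theta_\epsilon$

$$\mu\|S(\theta^*)(\theta-\theta^*)\|\le E(\theta)\le\mu^{-1}\|S(\theta^*)(\theta-\theta^*)\|.$$

Let $\theta_1$ be the orthogonal projection of $\hat\theta$ onto $\theta^*+\ker G(\theta^*)$. Then $h\triangleq|\hat\theta-\theta_1|\le E(\hat\theta)/(\mu\sqrt{\varphi_+})$. Put

$$b=\bar\theta-|\theta^*|,\qquad\varrho=\max\{\bar\theta,|\hat\theta|\},\qquad\theta_2=\frac{b\theta_1+h\theta^*}{b+h}.$$

Since $|\theta_1|\le\varrho+h$ and $|\theta^*|\le\varrho-b$, we have $|\theta_2|\le\varrho$. Moreover, $E(\theta_2)=0$ and $|\theta_2-\hat\theta|\le h+h\bar r/b=\Lambda h$.

If $\lambda>0$, then $|\theta_2|\le|\hat\theta|$. Theorem 1 with comparator $\theta_2$ therefore yields

$$\zeta^\top(\theta_2-\hat\theta)\ge\Xi^\top(\theta_2-\hat\theta)\ge\mu E(\hat\theta)^2.$$

It follows that $|\zeta|\ge\mu^2\sqrt{\varphi_+}E(\hat\theta)/\Lambda$, and (22) gives the rate. ∎

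**Proof of Corollary 1.** Let $\varrho=\bar\theta+\epsilon_\theta$. On $\Theta_\epsilon$, Cauchy–Schwarz gives

$$|\Phi|\le\varrho,\qquad|\partial_X\Phi|\le\varrho\bar\omega+\varrho^2/(2\sqrt m).$$

The accelerations are thus bounded uniformly in $m$, and all rollouts stay in a fixed ball $\Omega$. For large $m$, $L$ bounds $|\partial F/\partial\chi|$. Let $\bar Z$ bound $|(X,1)|$ on $\Omega$. Differentiating (17) twice along a unit direction, with $|\tanh'|,|\tanh''|\le1$, gives $c_{\theta\theta}\le(\bar Z+\varrho\bar Z^2)/\sqrt m$.

Choose $\theta^*=(A(\omega_i)/\sqrt m,0)_{i\le m}\in\Theta$. We bound its uniform error as in Rahimi & Recht (2008). Let $\epsilon_i$ be independent random signs. The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) states that $\mathbb E\sup_t|\sum\epsilon_i\phi_i(t_i)|\le2\,\mathbb E\sup_t|\sum\epsilon_it_i|$ for $1$-Lipschitz maps $\phi_i$ vanishing at zero and $t$ in a bounded set. Together with symmetrization, it gives, for each output coordinate $l$,

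$$\mathbb E\sup_\Omega\big|\Phi_l(\cdot,\theta^*)-\mathbb E\Phi_l(\cdot,\theta^*)\big|\le\frac{4\bar\theta\bar Z}m\,\mathbb E\Big|\sum_i\epsilon_i\omega_i\Big|\le\frac{4\bar\theta\bar Z\bar\omega}{\sqrt m}.$$

Changing one $\omega_i$ changes this supremum by at most $2\bar\theta/m$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ we may take

$$\bar\varepsilon=\varepsilon_0+\bar\theta\sqrt{n/m}\,\big(4\bar Z\bar\omega+\sqrt{2\ln(n/\delta)}\big).$$

Now use (4) in (15), with $|\tilde\theta|\le\bar r$ and $2V(0)\le\bar r^2/\underline\lambda$. ∎

## F Construction of the Worst-Case Examples

**Proof of Theorem 3.** Fix $0<s'<s$. For part (ii), take $s'=1/\sqrt2$.

*Step 1: an extremal function for Lemma 1.* Let $\omega=(s^{-2}-\rho^2)^{1/2}$. Split $\ell=\sigma_1+\sigma_2$, where $\sigma_1=\int_1^\infty dh/J_s$ and $\sigma_2=\int_0^1dh/J_s$. Evaluating these integrals gives

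$$0<\omega\sigma_1<\pi,\qquad\omega\cot(\omega\sigma_1)=1-\rho,\qquad\int_0^{\sigma_2}e^{2(1-\rho)\sigma}d\sigma=\frac{s^2}{1-s^2}.$$

Define $y_0(\sigma)=\sin\omega\sigma$ on $[0,\sigma_1]$, and $y_0(\sigma)=y_0(\sigma_1)e^{(1-\rho)(\sigma-\sigma_1)}$ on $[\sigma_1,\ell]$. Then $\phi=y_0'+\rho y_0$ is continuous and positive. It satisfies $\phi\ge y_0\ge0$, with $\phi=y_0$ on the second interval.

On the first interval, $(y_0\phi)'=\phi^2-s^{-2}y_0^2$. So the integral of $\phi^2-s^{-2}y_0^2$ equals $y_0(\sigma_1)^2$ over the first interval. By the last displayed identity, it equals $-y_0(\sigma_1)^2$ over the second. Hence $\int y_0^2=s^2\int\phi^2$.

Set $q_0=(\phi^2-y_0^2)^{1/2}$, $a_0=y_0/\phi$ and $b_0=q_0/\phi$. These functions are continuous, $a_0^2+b_0^2=1$, and $y_0'+\rho y_0=a_0y_0+b_0q_0$.

Approximate $(a_0,b_0)$ uniformly on $[0,\ell]$ by $a,b\in C_c^\infty(\mathbb R)$ with $\vartheta\triangleq\sup(a^2+b^2)^{1/2}<1$. Approximate $q_0$ in $L^2$ by a nonnegative, nonzero $q\in C_c^\infty(0,\ell)$. By Grönwall's inequality, the solution of

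$$y'+\rho y=ay+bq,\qquad y(0)=0,\tag{23}$$

is then uniformly close to $y_0$. We can therefore arrange that $\int_0^\ell y^2>s'^2\int_0^\ell(y^2+q^2)$.

*Step 2: the plant.* Choose $\epsilon>0$ with $(1+2\epsilon)\vartheta<1$, and set $\theta^*=1$, $\bar\theta=1+\epsilon$ and $\epsilon_\theta=\epsilon$. Let $h_1,h_2$ be smooth bounded functions with derivatives in $[0,1]$ such that:

- $h_1$ is the identity on $[-2\max|y|,2\max|y|]$;
- $h_2$ is the identity on $[0,\max q]$, and $h_2\ge-\eta$ everywhere.

The positive constants $L$, $\eta$ and $K$ will be chosen in that order. With $v=\dot x$ and $\sigma=x_3/K$, define

$$\begin{aligned}\Phi_1&=L\big[a(\sigma)h_1(v_1)+b(\sigma)\big(q(\sigma)-\theta h_2(q(\sigma)-v_2)\big)\big],\\\Phi_2&=\tfrac L2(1-\theta)\big(q'(\sigma)+\rho q(\sigma)\big),\qquad\Phi_3=0.\end{aligned}$$

Take $f=\Phi(\cdot,1)$, $g=I_3$, $T=\ell/L$ and $k=\rho L$. Uniformly on $\mathbb R^6\times\Theta_\epsilon$,

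$$|\partial F/\partial\chi|\le1+L(1+2\epsilon)\vartheta+O(L/K).$$

The three terms come from $\dot x=v$, from $\partial\Phi/\partial v$ and from $\partial\Phi/\partial x_3$. Their sum is at most $L$ once $L$ and then $K$ are large.

Start from $x=0$ and $v=(0,0,KL)$, with $u=0$ on $[0,T]$. Then $\sigma=L\tau$, and $x_1,x_2,v_1,v_2$ stay zero. Store this segment. After time $T$, a bounded input brings the fully actuated plant to rest. Since $L$ and $\bar\upsilon$ can be taken as global bounds, (3) holds for large $\varpi$.

*Step 3: the rollouts.* Every rollout has $\sigma=L\tau$. Substitution into (2), using (23), gives

$$v_2=\frac{1-\theta}2\,q(L\tau)\quad\text{for all }\theta,\qquad v_1=\frac{(1-\theta)(2+\theta)}2\,y(L\tau)\quad\text{for }|\theta|\le1.\tag{24}$$

The last coefficient lies in $[0,9/8]$, so both cutoffs act as identities when $|\theta|\le1$.

For $i=1,2$, the positions are $x_i=\mathcal Iv_i$, where $(\mathcal Iv)(\tau)=\int_0^\tau e^{-k(\tau-\tau')}v(\tau')\,d\tau'$. The operator $\mathcal I$ has norm at most $T$ on $L^2(0,T)$. Put

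$$P=\|y(L\cdot)\|^2+\|\mathcal Iy(L\cdot)\|^2,\qquad Q=\|q(L\cdot)\|^2+\|\mathcal Iq(L\cdot)\|^2.$$

As $L\to\infty$, the ratio $P/(P+Q)$ tends to $\int y^2/\int(y^2+q^2)$. Fix $L$ large enough for Step 2 and for $P>s'^2(P+Q)$. By (24), $G\ge Q/4$ and $E^2\ge(1-\theta)^2Q/4$ on $\Theta_\epsilon$. The instance is therefore ideal.

Take $\theta=-1$. Since $c_T=0$, equation (11) determines $w=W\tilde\theta$. The velocity components of $w$ are $(-y,-q,0)$, and those of $z=S\tilde\theta$ are $(y,-q,0)$. Thus

$$\|z-w\|=2\sqrt P>2s'\sqrt{P+Q}=s'(\|z\|+\|w\|).$$

This proves (i).

*Step 4: the trap.* For $s'=1/\sqrt2$ we have $P>Q$, so $\tilde\theta\,\Xi(-1)=\langle z,w\rangle=Q-P<0$. Hence $E$ has a positive derivative at $-1$.

At $\theta=-1-\epsilon$, the argument of $h_2$ is $-\epsilon q/2\le0$, so its value lies in $[-\eta,0]$. By Grönwall's inequality, $v_1\to y(L\cdot)$ uniformly as $\eta\to0$, independently of $K$. Therefore

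$$E(-1-\epsilon)^2\to P+(1+\epsilon/2)^2Q>P+Q=E(-1)^2.$$

For small $\eta$, the minimum of $E$ on $[-1-\epsilon,-1]$ is attained in the open interval. There $E^2\ge Q>0=E(1)^2$, so this local minimizer is not global.

If $k_\sigma=0$, then $\dot{\hat\theta}=\alpha\Gamma\Xi<0$ at $-1$. The interval $[-1-2\epsilon,-1]$ is therefore invariant, and $E^2\ge Q$ on it. If $k_\sigma>0$ and $E\to0$, then $\hat\theta\to1$ and $\Xi\to0$. This forces $\dot{\hat\theta}\le-\underline\lambda k_\sigma/2$ for large $t$, a contradiction. ∎

**Proof of Proposition 2.** Take $n=2$, $p=1$, $g=I_2$ and $\theta^*=\bar\theta=\epsilon_\theta=1$, so that $\bar r=3$. Let $\Phi=\frac12c_{\theta\theta}(\theta^2,\theta/2)$ and $f=\Phi(\cdot,1)$, and hold the plant at rest with $u=-f$. Then $L=1$, condition (3) holds for large $\varpi$, and

$$E(\theta)^2=\frac{c_{\theta\theta}^2}4\Big(\frac{T^3}3+\frac{T^5}{20}\Big)(1-\theta)^2\Big[(1+\theta)^2+\frac14\Big].$$

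The derivative at $-\frac12$ is positive, so $[-2,-\frac12]$ is invariant. On this interval, $\frac32\le|\tilde\theta|\le3$. Since $\kappa_T\le(e-1)T$ for $T\le1$,

$$E\ge\frac{c_{\theta\theta}T^{3/2}}{4\sqrt3}|\tilde\theta|\ge\frac{c_T|\tilde\theta|^2}{6\sqrt3\,(e-1)}\ge\frac{c_T|\tilde\theta|^2}{18}.\qquad∎$$
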